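# Same Cosine Similarities, No Ranking in Common

Claude

*Autonomous unpublished manuscript*

## Abstract

The cosine similarities between the label representations (unembeddings) of a softmax classifier are known not to determine the set of rankings it can predict. In this paper we find how far this failure goes: two models with identical cosine similarities need not have a single ranking in common. For $k$ centered unembeddings in general position in $\mathbb R^d$, we prove that two generic models with these cosine similarities and no common ranking exist exactly when $k\ge 2d+1$. For $k\ge 2d$, the number of labels on which two such models are guaranteed a common order is $\Theta(d+\sqrt k)$, the same as for two unrelated models. We also show that one of the two models can be given in advance once $k\ge(2+o(1))d$. Finally, for Gaussian unembeddings with $k/d\to\rho>2$, we determine how large a random change of the lengths must be to remove every ranking. The critical relative size is $k^{-(\rho-2)/(\rho-1)+o(1)}$.

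## 1 Introduction

Take a language model and make the unembedding of "dog" a little longer, that of "cat" a little shorter, and so on through the vocabulary. No cosine similarity changes. We might expect the new model to lose a few of the token rankings of the old one, or perhaps most of them. However, it can lose all of them. Whatever prompt we give to the first model, and whatever prompt we give to the second, the two rank the vocabulary differently. This stays true if we retrain everything below the unembeddings.

Nielsen and Grivas (2026) show that cosine similarities determine the feasible label combinations of a sigmoid classifier, but not the feasible rankings of a softmax classifier. Their counter-examples, one of which comes from Björner et al. (1999, §1.10), establish that two sets of rankings can be unequal. Finlayson et al. (2026) use the count of Cover (1967) to show that, for $k\ge 2d$, a given ranking is very unlikely to be feasible for an independent random model. They also observe that sampled rankings of a language model become infeasible after one training step. These results leave open whether *any* ranking must survive when two models have the same cosine similarities. To our knowledge this is also not addressed in the geometric literature, where feasible rankings are called sweep permutations (Padrol and Philippe, 2024).

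We make four contributions:

- Two generic models with $k\le2d$ **cannot** avoid sharing a ranking (Lemma 3.1). Two models with prescribed cosine similarities in general position **can**, from $k=2d+1$ for the cosines of a centered model and from $k=2d+2$ always (Theorem 3.3).
- Equal cosine similarities **cannot** guarantee a common order on more than $2d+3\lceil\sqrt k\rceil$ labels, which is tight up to a constant factor (Theorem 3.4).
- Every model in general position with $k\ge(2+o(1))d$ **can** be rescaled so that it loses all its rankings (Theorem 3.5).
- For Gaussian unembeddings a vanishingly small random rescaling does this, and we prove matching upper and lower bounds on its exponent (Theorem 4.1).

## 2 The Softmax Classifier and its Twins

Let $W\in\mathbb R^{k\times d}$, with $k\ge d$, have non-zero rows $w_1^\top,\dots,w_k^\top$, the unembeddings. A softmax classifier maps an input to an embedding $z\in\mathbb R^d$ and gives label $i$ a probability proportional to $\exp(w_i^\top z)$. It therefore ranks the labels by the logits $Wz$. Following Nielsen and Grivas, the *ranking pattern* $\mathcal R(W)$ is the set of strict rankings obtained as $z$ ranges over $\mathbb R^d$.

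**Definition 2.1 (Twin).** A twin of $W$ is a matrix $DW$, where $D=\operatorname{diag}(r_1,\dots,r_k)$ and all $r_i>0$.

Up to an orthogonal map of $\mathbb R^d$, which does not affect $\mathcal R$, the twins of $W$ are exactly the $k\times d$ matrices with the same pairwise cosine similarities as $W$.

**Definition 2.2 (Agreement).** $\mathcal A(W,W')$ is the largest $m$ such that, for some $z,z'$, the logits $Wz$ and $W'z'$ put some set of $m$ labels in the same strict order.

The two ranking patterns are disjoint exactly when $\mathcal A(W,W')<k$. Degenerate models can achieve this for a trivial reason: three unembeddings may lie on one ray, with a different label in the middle in each model. We exclude such cases.

**Definition 2.3 (General Position, Generic).** $W$ is in *general position* if any $d$ rows are linearly independent. It is *generic* if, in addition, for every forest on the labels with at most $d$ edges, the differences $w_i-w_j$ along the edges are linearly independent.

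General position depends only on the cosine similarities. If $W$ is in general position, then almost every twin of $W$ is generic (App. A).

## 3 Cosine of Unembeddings vs Shared Rankings

### 3.1 Any Two Generic Models can Agree on 2d Labels

We start with the agreement which holds without any assumption on cosines. It follows from a dimension count and the theorem of Erdős and Szekeres (1935). Proof in App. A.

**Lemma 3.1.** *For generic $W,W'\in\mathbb R^{k\times d}$ we have $\mathcal A(W,W')\ge\min(k,2d)$ and $\mathcal A(W,W')\ge\lceil\sqrt k\rceil$. In particular, they share a ranking if $k\le2d$.*

**Do equal cosine similarities force more agreement than this?** The rest of this section shows that they add almost nothing.

### 3.2 Models with the Same Cosines can Disagree on Every Ranking of 2d+1 Labels

We use lengths of very different magnitudes, as in the lexicographic constructions of oriented matroid theory (Björner et al., 1999). Let $W$ be in general position and let $M=\max_i\|w_i\|$. Let $\kappa$ be the minimum, over unit vectors $z$, of the $d$-th smallest of the numbers $|w_i^\top z|$. General position and compactness give $\kappa>0$.

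We call label $i$ *large for* $z\neq0$ if $|w_i^\top z|\ge\kappa\|z\|$. For a permutation $\pi$ of the labels, we call a twin *$\pi$-steep* if $r_i\kappa>r_jM$ whenever $\pi(i)>\pi(j)$. This is an open condition, so generic $\pi$-steep twins exist.

**Lemma 3.2.** *Let $DW$ be $\pi$-steep and let $x=DWz$ with $z\ne0$. At most $d-1$ labels are not large for $z$. If $i$ is large and $\pi(i)>\pi(j)$, then $|x_i|>|x_j|$.*

*Proof.* The first claim follows from the definition of $\kappa$. For the second, $|x_i|\ge r_i\kappa\|z\|>r_jM\|z\|\ge|x_j|$. ∎

We say that $W$ is *positively spanning* if every $z\ne0$ has $w_i^\top z>0$ for some $i$. This holds for every $W$ in general position which is centered, that is, whose rows sum to zero.

**Theorem 3.3.** *Let $W$ be in general position. Suppose that $k\ge2d+2$, or that $k=2d+1$ and $W$ is positively spanning. Then $W$ has generic twins $W_1,W_2$ with*
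$$\mathcal R(W_1)\cap\mathcal R(W_2)=\emptyset .$$

*Proof.* Let $k\ge2d+2$. Take $\pi_1(i)=i$ for all $i$, and take $\pi_2(1)=1$ and $\pi_2(i)=k+2-i$ for $i\ge2$. Let $W_1,W_2$ be generic steep twins for these permutations. Suppose that $x=W_1z$ and $y=W_2z'$ give the same ranking.

At least $k-1-2(d-1)\ge3$ labels $i\ne1$ are large for both $z$ and $z'$. Each has $|x_i|>|x_1|$ and $|y_i|>|y_1|$, so
$$\operatorname{sign}x_i=\operatorname{sign}(x_i-x_1)=\operatorname{sign}(y_i-y_1)=\operatorname{sign}y_i .$$
Two of these labels, $i<j$, have the same sign. But $|x_i|<|x_j|$ and $|y_i|>|y_j|$, so the two models order them differently. This is a contradiction.

The case $k=2d+1$ is proved by induction on the dimension in App. B. ∎

Together with Lemma 3.1, this gives the exact threshold $2d+1$ for the cosine similarities of every centered model in general position. The twins in the theorem need not themselves be centered. However, App. C gives an example with $2d+1$ labels in which both models are centered and the rescaling factors are arbitrarily close to $1$.

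With more labels, we can keep all rankings of one model far from all rankings of the other. Proof in App. D.1.

**Theorem 3.4.** *Every $W$ in general position has generic twins $W_1,W_2$ with*
$$\mathcal A(W_1,W_2)\le2(d-1)+3\lceil\sqrt k\rceil .$$

By Lemma 3.1, for $k\ge2d$ the smallest agreement between two generic twins is therefore $\Theta(d+\sqrt k)$, whatever the cosine similarities are. It is $(2+o(1))d$ when also $k=o(d^2)$.

### 3.3 One of the Two Models can be Given in Advance

So far we chose the lengths in both models. We now keep the first model as it is. Proof in App. D.2.

**Theorem 3.5.** *Let $W$ be in general position, and let the positive integer $m\le k$ satisfy $m^{2-2d/m}\ge60k$. Then $W$ has a generic twin $W'$ with $\mathcal A(W,W')<m$.*

Taking $m=k$ gives $\mathcal R(W)\cap\mathcal R(W')=\emptyset$ whenever $k^{1-2d/k}\ge60$. For large $d$ this holds once $k\ge2d+9d/\log d$. It also holds whenever $k\ge\max(4d,3600)$, which covers the $50304\times512$ and $100352\times4096$ sizes studied by Finlayson et al. (2026). If $k=d^{1+o(1)}$, the theorem gives $\mathcal A(W,W')\le(2+o(1))d$, and by Lemma 3.1 the constant $2$ cannot be lowered.

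## 4 Lengths of Unembeddings vs Shared Rankings

Steep twins have very unequal lengths. At the other extreme, cosines together with exact lengths determine the ranking pattern. **How accurately must the lengths match before a single ranking is shared?** We answer this for Gaussian unembeddings.

**Theorem 4.1.** *Let $k,d\to\infty$ with $k/d\to\rho\in(2,\infty)$, and let $W$ have independent standard Gaussian entries. Let $\varepsilon=k^{-\beta+o(1)}\le1$ for a fixed $\beta\ge0$. Draw $r_1,\dots,r_k$ uniformly from $[1,1+\varepsilon]$, independently of each other and of $W$. Put*
$$\beta^*=\frac{\rho-2}{\rho-1}.$$

*(a) If $\beta<\beta^*$, then $\mathcal R(W)\cap\mathcal R(DW)=\emptyset$ with probability tending to $1$.*

*(b) If $\beta>\beta^*$, then $\mathcal R(W)\cap\mathcal R(DW)\ne\emptyset$ with probability tending to $1$. This also holds for any deterministic $r_i\in[1,1+\varepsilon]$.*

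Proofs in App. E and App. F. With three labels per dimension the critical size is $k^{-1/2}$, and with four it is $k^{-2/3}$. It is always polynomially larger than $1/k$, the typical gap between neighbouring logits for a unit embedding.

Part (a) is a covering argument: the $k$ pairs of logits would have to lie on one increasing curve. For part (b) we prescribe such a curve, made of segments with two different slopes. A Fourier argument shows that some pair of embeddings puts all pairs of logits very close to it. We then correct the few remaining inversions exactly.

## 5 Discussion and Further Questions

**Sigmoid vs Softmax.** Twins have the same feasible label combinations as sigmoid classifiers. Our examples are therefore pairs of matrices which have every possible output in common under a sigmoid and no ranking in common under a softmax.

**Unembeddings vs Embeddings.** Our disjointness results hold for any networks producing the embeddings. In contrast, Lemma 3.1 and Theorem 4.1(b) only say that suitable embeddings exist. A given network may never produce them.

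**Ranking Signatures.** Finlayson et al. (2026) propose rankings as model signatures. In the setting of Theorem 4.1(a), one full ranking tells the two models apart, even if an adversary chooses the input. In the setting of Theorem 4.1(b), there is a ranking which cannot.

**Remaining Cases.** We do not know whether Theorem 3.3 holds at $k=2d+1$ for all unembeddings which lie in a half-space. We also do not know whether the term of order $d/\log d$ following Theorem 3.5 is necessary, or whether choosing $D$ after seeing $W$ changes the exponent in Theorem 4.1.

**Conclusion.** Up to two labels per dimension, generic softmax classifiers share a ranking regardless of their cosine similarities. Just above that, even identical cosine similarities **cannot** guarantee one.

## A Proofs for Generic Models

**Almost every twin is generic.** Let $W$ be in general position and fix a forest with at most $d$ edges. Root each tree and put $r_i=T^{\operatorname{depth}(i)}$. Divide each edge difference of $DW$ by the factor $r_i$ of its child. As $T\to\infty$, these vectors tend, up to sign, to at most $d$ different rows of $W$, which are independent. So the Gram determinant of the edge differences is a non-zero polynomial in the $r_i$. There are finitely many forests, which proves the claim.

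**Proof of Lemma 3.1.** Restrict both models to $m=\min(k,2d)$ labels. If $m\le d+1$, the differences along any path through the labels are independent, so both models produce every order.

Otherwise, consider the linear map which sends $(z,z')\in\mathbb R^{2d}$ to $Wz-W'z'$ modulo constant vectors. Its target has dimension $m-1<2d$, so its kernel contains some $(z,z')\neq0$. If $z=0$, then $W'z'$ is constant, so $z'$ is orthogonal to $d$ independent differences and $z'=0$. By symmetry, both $z$ and $z'$ are non-zero.

The logits $Wz$ and $W'z'$ have the same order and the same ties. Break the ties in any way, and join consecutive tied labels by edges. This gives a forest whose differences are orthogonal to $z\ne0$. It therefore has fewer than $d$ edges, and its differences are independent. So a small change of $z$ breaks the ties as chosen and keeps the strict inequalities. The same holds for $z'$.

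For the second bound, take any strict ranking from each model. By the Erdős–Szekeres theorem, some $\lceil\sqrt k\rceil$ labels appear in the same order or in opposite orders. In the second case, replace $z'$ by $-z'$. ∎

## B Proof that 2d+1 Labels Suffice

We call $x,y\in\mathbb R^k$ *comonotone* if $(x_i-x_j)(y_i-y_j)\ge0$ for all $i,j$. We call $U,V$ *separated* if $Uz$ and $Vz'$ are never comonotone for non-zero $z,z'$. Separated matrices share no ranking. By compactness of the unit sphere, they stay separated under small perturbations. The remaining case of Theorem 3.3 thus follows from App. A and the next lemma with $U=V=W$.

**Lemma B.1.** *Let $U,V\in\mathbb R^{(2d+1)\times d}$ be in general position and positively spanning. Then some twin of $U$ is separated from some twin of $V$.*

*Proof.* We use induction on $d$. For $d=1$, each matrix has two entries of one sign and one of the other. By rescaling, either of the first two can be made the middle of three distinct values. Choose different middle labels in the two matrices. Non-zero multiples of the resulting vectors are never comonotone.

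Let $d\ge2$. The origin lies in the convex hull of the rows of $V$. By Carathéodory's theorem and general position, it is a strictly positive combination of exactly $d+1$ rows, and these rows are positively spanning. So there are at least $d$ labels $a$ such that $V$ without row $a$ is positively spanning. Fix one. In the same way, fix $b\ne a$ such that $U$ without row $b$ is positively spanning.

Let $I$ be the other $2d-1$ labels. Let $U'$ consist of the rows $u_i$, $i\in I$, projected onto $u_a^\perp$. Let $V'$ consist of the rows $v_i$, $i\in I$, projected onto $v_b^\perp$. Both are in general position in dimension $d-1$. For non-zero $z\perp u_a$, some $i\ne b$ has $u_i^\top z>0$, and necessarily $i\ne a$. So $U'$ is positively spanning, and likewise $V'$. By induction we can choose factors for the labels in $I$ which separate $U'$ from $V'$.

Use these factors in $U$ and $V$. Give $a$ and $b$ the factors $T$ and $1/T$ in $U$, and the factors $1/T$ and $T$ in $V$. Suppose that along a sequence $T\to\infty$ there are unit vectors $z,z'$ whose logits $x,y$ in these two twins are comonotone.

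Since $V$ without row $a$ is positively spanning, there are labels $i,j\ne a$ with $y_i\ge c$ and $y_j\le-c$, where $c>0$ does not depend on $T$. As $y_a\to0$, comonotonicity gives $x_j\le x_a\le x_i$ for large $T$. All entries of $x$ other than $x_a$ are bounded. Hence $x_a=Tu_a^\top z$ is bounded too, and $u_a^\top z\to0$. By symmetry, $v_b^\top z'\to0$.

A subsequence therefore converges to unit vectors $z\perp u_a$ and $z'\perp v_b$ whose logits on $I$ are comonotone. This contradicts the choice of factors on $I$. ∎

## C Example using Two Centered Models

Let $0<a<b$ and $c=a+b$. We use labels $0$, $i$ and $\bar i$ for $1\le i\le d$. The first model has
$$w_i=ae_i,\qquad w_{\bar i}=be_i,\qquad w_0=-c(e_1+\dots+e_d).$$
The second model is its twin with $a$ and $b$ exchanged. Both are centered, and $b/a$ can be arbitrarily close to $1$. They are not generic in general, but we show that they are separated. Their ranking patterns are therefore disjoint, also after any small enough perturbation.

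Suppose that non-zero $z,z'$ give comonotone logits $x,y$. Let $p=z^\top z'$ and $q=(\sum_iz_i)(\sum_iz_i')$. The pairs $(i,\bar i)$ give $z_iz_i'\le0$, so $p\le0$. Summing the comonotonicity inequalities over the pairs $1\le i<j\le d$, and then over the pairs $(0,i)$, gives
$$ab(dp-q)\ge0,\qquad abp+(d+1)c^2q\ge0 .$$
Hence $p=q=0$, and every term in both sums vanishes. So every pair among the labels $0,1,\dots,d$ is tied in $x$ or in $y$.

These labels have affinely independent unembeddings in both models, so neither $x$ nor $y$ is constant on them. Take two of them with $x_i\ne x_j$, so that $y_i=y_j$. Each other label $l$ in this set has $x_l\neq x_i$ or $x_l\ne x_j$, and so $y_l=y_i$. Thus $y$ is constant on the set, a contradiction.

## D Proofs that Steep Twins have Little Agreement

### D.1 Proof of Theorem 3.4

Let $q=\lceil\sqrt k\rceil$. Let $\pi_1$ be the identity, and let $\pi_2$ reverse each of at most $q$ consecutive blocks of at most $q$ labels. Then $\pi_2$ has no monotone subsequence longer than $q$. Take generic steep twins for $\pi_1$ and $\pi_2$.

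Suppose that their logits $x,y$ put a set of labels in the same strict order. Delete the at most $2(d-1)$ labels which are not large for both embeddings. Along the remaining order, the signs of $x_i$ and $y_i$ each change at most once. So the order splits into at most three runs on which both signs are constant.

On each run, $|x_i|$ and $|y_i|$ are monotone. By Lemma 3.2, so are $\pi_1$ and $\pi_2$. Each run therefore has at most $q$ labels. ∎

### D.2 Proof of Theorem 3.5

The assumption implies $m>2d$. For a fixed set of $m$ labels, the strict orders which $W$ produces correspond to regions cut out by at most $\binom m2$ hyperplanes in $\mathbb R^d$. Their number is at most
$$\sum_{j\le d}\binom{\binom m2}{j}\le\Big(\frac{em^2}{2d}\Big)^d .$$

Suppose that a $\pi$-steep twin also produces one of these orders. Then the order contains $n=m-d+1$ large labels. Along them, the absolute values of the twin's logits first decrease and then increase, where either part may be empty. By Lemma 3.2, the same holds for $\pi$.

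Choose $\pi$ uniformly at random. It has this shape on a fixed list of $n$ labels with probability $2^{n-1}/n!$. So a fixed order contains such a list with probability at most
$$\binom m{d-1}\frac{2^{m-d}}{(m-d+1)!}=\binom m{d-1}^2\frac{2^{m-d}(d-1)!}{m!}\le\Big(\frac{8e}m\Big)^m\Big(\frac d2\Big)^d .$$
Multiplying by the number of orders and by $\binom km\le(ek/m)^m$ gives
$$\Big(\frac e4\Big)^dm^{2d}\Big(\frac{8e^2k}{m^2}\Big)^m\le\Big(\frac e4\Big)^d<1,$$
since $8e^2<60$. So for some $\pi$, every $\pi$-steep twin $W'$ has $\mathcal A(W,W')<m$. ∎

## E Proof that Larger Changes of Length Remove Every Ranking

We prove Theorem 4.1(a). Here and in App. F, $k$ is large and $C$ denotes constants which do not depend on $k$. Put $K=\log k$ and $h=K/k$.

Divide $[-K,K]^2$ into a $2k\times2k$ grid of squares of side $h$. A *staircase* is a path through centres of squares, from the bottom left to the top right, which moves only up or right. There are at most $2^{4k}$ staircases. For unit vectors $z,z'$ at angle $\varphi$, put $\theta(z,z')=\max(\sin\varphi,\varepsilon)$.

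**Lemma E.1.** *Fix unit vectors $z,z'$ and a staircase, and let $\Gamma$ be the set of points within $\ell_\infty$-distance $2h$ of the staircase. Then $(X,Y)=(w_i^\top z,\ r_iw_i^\top z')$ lies in $\Gamma$ with probability at most $ChK/\theta(z,z')$.*

*Proof.* We claim that the density $f$ of $(X,Y)$ satisfies
$$f(x,y)\le\min\Big(\frac1{\sin\varphi},\ \frac6{\varepsilon|x+y|}\Big).\tag{1}$$
The first bound holds for the Gaussian density given $r_i$. For the second, note that $X$ and $Y$ each have density at most $1$, and consider two cases.

- Let $|x|\le2|y|$. Given $w_i$, the variable $Y$ is uniform on an interval of length $\varepsilon|w_i^\top z'|\ge\varepsilon|Y|/2$. So $f(x,y)\le2/(\varepsilon|y|)\le6/(\varepsilon|x+y|)$.
- Let $|x|>2|y|$. Given $r_i$ and $w_i^\top z'$, the variable $X$ is Gaussian, possibly degenerate, with mean of absolute value at most $|Y|$. A Gaussian density at distance $t$ from its mean is at most $1/t$. So $f(x,y)\le2/|x|\le3/|x+y|$.

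Since the staircase is monotone, $\Gamma$ meets each line $x+y=t$ in a set of diameter $O(h)$. The part of $\Gamma$ with $|x+y|\le h$ also has diameter $O(h)$, and so has probability $O(h)$. Integrating (1) over the rest, where $h\le|t|\le3K$, gives the two bounds $O(hK/\sin\varphi)$ and $O(h\log(3k)/\varepsilon)$. ∎

Let $N$ be a maximal $1/k$-separated subset of the unit sphere. By comparing volumes, $|N|\le(3k)^d$, and a ball of radius $4t$ with $t\ge1/k$ contains at most $(9kt)^d$ points of $N$. If $\theta(z,z')\le2t$, then $z'$ is within $4t$ of $z$ or $-z$. So at most $2(3k)^d(9kt)^d$ pairs in $N^2$ have $\theta\le2t$.

The operator norm satisfies $\Pr(\|W\|>\sqrt k+\sqrt d+t)\le e^{-t^2/2}$ (Davidson and Szarek, 2001). We may therefore assume $\|W\|\le2\sqrt k$ and $\|DW\|\le4\sqrt k$.

Suppose that unit vectors $z_0,z_0'$ give logits $x=Wz_0$ and $y=DWz_0'$ with the same ranking. Let $z,z'\in N$ be within $1/k$ of them. By the norm bounds, all but $40k/K^2$ labels satisfy
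$$|x_i|,|y_i|\le K,\qquad|x_i-w_i^\top z|\le h,\qquad|y_i-r_iw_i^\top z'|\le h .$$
For these labels, the points $(x_i,y_i)$ lie in the squares visited by one staircase. So at least $n=\lfloor k-40k/K^2\rfloor$ of the points $(w_i^\top z,r_iw_i^\top z')$ lie in its neighbourhood $\Gamma$.

For fixed $z,z'$ these points are independent. We take a union bound over staircases, sets of $n$ labels, and pairs in $N^2$ with $t\le\theta\le2t$. For $t\ge\varepsilon$ it gives
$$2^{4k}\cdot2^k\cdot2(3k)^d(9kt)^d\Big(\frac{CK^2}{kt}\Big)^n\le e^{O(k\log\log k)}k^d(k\varepsilon)^{d-n}=k^{d\,[1-(1-\beta)(\rho-1)+o(1)]} .$$
The exponent is negative when $\beta<\beta^*$. Summing over the $O(\log k)$ values $t=\varepsilon,2\varepsilon,4\varepsilon,\ldots\le1$ finishes the proof. ∎

## F Proof that Smaller Changes of Length Keep a Ranking

We prove Theorem 4.1(b) for deterministic $D$. The random case follows by conditioning. After decreasing $\beta$, we may assume that $\beta^*<\beta<1$ and $1\le r_i\le1+k^{-\beta}$. Since $\beta>\beta^*$, we can choose $\gamma$ with
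$$1-\beta<\gamma<\frac\beta{\rho-2}.\tag{2}$$
Put
$$\delta=k^{-\gamma},\qquad\Delta=\delta\log k,\qquad s=1/\log k,\qquad Q=sk^\beta .$$

Split the labels into sets $H_1,H_2$ of sizes $\lfloor k/2\rfloor$ and $\lceil k/2\rceil$. Let $(\lambda_i,\tau_i)=(2,0)$ on $H_1$ and $(\lambda_i,\tau_i)=(3,\frac12)$ on $H_2$. For $z,u\in\mathbb R^d$ define
$$x=Wz,\qquad y=DW(z+u),\qquad v_i=x_i+\lambda_i(y_i-x_i)-\tau_i .$$
Label $i$ is *crowded* if $|x_i-x_j|\le6\Delta$ for some $j\ne i$. The pair $(z,u)$ is *good* if:

1. $|y_i-x_i|\le1/40$ for all $i$;
2. every $v_i$ is within $\Delta$ of an integer;
3. the $x_i$ are distinct, and at most $k/\log k$ labels are crowded.

### F.1 A Good Pair Gives a Common Ranking

We use the theorem of Kashin (1977) and Garnaev and Gluskin (1984) on random subspaces. Since $d/k$ is bounded away from zero, it says that with probability tending to $1$, every $g\in\ker W^\top$ satisfies $\|g\|_2\le C\|g\|_1/\sqrt k$. Assume this event. The following consequence is a standard duality step in compressed sensing (compare Candès and Tao, 2005).

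**Lemma F.1.** *If $|S|\le k/\log k$ and $p\in\mathbb R^S$, then some $\xi$ in the column span of $W$ has $\xi_S=p$ and $\|\xi\|_\infty\le\|p\|_\infty$.*

*Proof.* For $g\in\ker W^\top$ we have $\|g_S\|_1\le\sqrt{|S|}\,\|g\|_2\le\|g\|_1/2$, so $\|g_S\|_1\le\|g_{S^c}\|_1$. Hence $g_{S^c}\mapsto-p^\top g_S$ is a well-defined linear functional of norm at most $\|p\|_\infty$ with respect to $\ell_1$. By Hahn–Banach, it is represented by some $q\in\mathbb R^{S^c}$ with $\|q\|_\infty\le\|p\|_\infty$. The vector $\xi=(p,q)$ is orthogonal to $\ker W^\top$, as required. ∎

Let $(z,u)$ be good. Let $c_i\in\mathbb Z+\tau_i$ be nearest to $v_i+\tau_i$, and put
$$y_i^*=c_i+(1-1/\lambda_i)(x_i-c_i).$$
Conditions 1 and 2 give $|x_i-c_i|\le3/40+\Delta\le1/10$ and $|y_i-y_i^*|\le\Delta/2$. We claim that
$$x_i>x_j\quad\Longrightarrow\quad y_i^*-y_j^*\ge\tfrac12(x_i-x_j).\tag{3}$$
If $c_i=c_j$, then $\lambda_i=\lambda_j$ and (3) is immediate. Otherwise $t=c_i-c_j\ge\frac12$, and
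$$y_i^*-y_j^*\ge t-\tfrac2{15}\ge\tfrac12\big(t+\tfrac15\big)\ge\tfrac12(x_i-x_j).$$

Apply Lemma F.1 to the set $S$ of crowded labels, with $p_i=(y_i^*-y_i)/r_i$. Then $y'=y+D\xi$ is a logit vector of $DW$. It equals $y^*$ on $S$ and is within $3\Delta/2$ of $y^*$ in every entry.

Now let $x_i>x_j$. If both labels are crowded, (3) gives $y_i'>y_j'$. If not, then $x_i-x_j>6\Delta$, so $y_i^*-y_j^*>3\Delta$ and again $y_i'>y_j'$. Thus $x$ and $y'$ give the same ranking.

### F.2 A Smoothed Count of Pairs is Close to One

We count pairs with a periodic Gaussian weight, following the smoothing method for lattices (Micciancio and Regev, 2007). Let
$$\psi(t)=\sum_{n\in\mathbb Z}\frac{e^{-(t-n)^2/(2\delta^2)}}{\sqrt{2\pi}\,\delta}=\sum_{m\in\mathbb Z}e^{-2\pi^2\delta^2m^2}e^{2\pi\mathrm imt}.$$
Draw $z\sim\mathcal N(0,Q^2I/d)$ and $u\sim\mathcal N(0,s^2I/d)$, independently of each other and of $W$. Put $\Psi=\prod_i\psi(v_i)$ and $F(W)=\mathbb E_{z,u}\Psi$.

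**Lemma F.2.** $\mathbb E_W|F(W)-1|\to0$.

*Proof.* We have $v=PWz+P'Wu-\tau$, where $P,P'$ are diagonal with entries $P_i=1+\lambda_i(r_i-1)$ and $P_i'=\lambda_ir_i$. Expanding $\Psi$ and averaging over $z,u$ gives
$$|F(W)-1|\le\sum_{m\in\mathbb Z^k\setminus\{0\}}e^{-\delta^2\|m\|^2}\exp\Big(-\frac{2\pi^2}d\big(Q^2\|W^\top Pm\|^2+s^2\|W^\top P'm\|^2\big)\Big).$$
The columns of $W$ are independent. So the last exponential has expectation $J(m)^{-d/2}$, where $J(m)=\det(I_2+4\pi^2G/d)$ and $G$ is the Gram matrix of $QPm$ and $sP'm$. Lagrange's identity gives
$$\det G=Q^2s^2\sum_{i<j}m_i^2m_j^2(P_iP_j'-P_jP_i')^2 .$$
For $i\in H_1$ and $j\in H_2$ we have $P_iP_j'-P_jP_i'=1+o(1)$. This is where we need two different slopes. Writing $a_l=\|m_{H_l}\|^2/d$, we get
$$J(m)\ge1+Q^2(a_1+a_2)+Q^2s^2a_1a_2 .$$

**Short vectors.** Let $\|m\|^2=\ell\le d$ and $a=\ell/d$. Since $\|m\|_1\le\ell$, there are at most $\binom{2k+\ell}\ell\le(C/a)^\ell$ such vectors. Their total contribution is at most
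$$\exp\Big(-\ell\Big[\frac{\log(1+Q^2a)}{2a}-\log\frac Ca\Big]\Big).$$
For $1/Q\le a\le1$, the bracket is at least $(\frac12\log Q-1)/a-\log C$. For $1/d\le a\le1/Q$, it is at least $\frac12Q\log Q-\log(Cd)$, because $\log(1+Q^2a)/a$ decreases in $a$. So the bracket tends to infinity uniformly, and the sum over $1\le\ell\le d$ tends to $0$.

**Long vectors.** If $a_1+a_2\ge1$, then $J(m)\ge\frac12Q^2s^2(1+a_1)(1+a_2)$. The contribution of these vectors is therefore at most $(\sqrt2/(Qs))^d\,Z_{|H_1|}Z_{|H_2|}$, where
$$Z_n=\sum_{m\in\mathbb Z^n}e^{-\delta^2\|m\|^2}\big(1+\|m\|^2/d\big)^{-d/2}.$$
Both values of $n$ are at least $d$, since $\rho>2$. By comparing volumes, at most $(Ct)^n$ integer vectors have $t-1\le\|m\|/\sqrt d<t$, for $t=1,2,\dots$. Since $1+(t-1)^2\ge t^2/2$,
$$Z_n\le C^k\sum_{t\ge1}t^{n-d}e^{-d\delta^2(t-1)^2}.$$
With $\omega=\delta(t-1)$ we have $\delta t\le e^\omega$ and $(n-d)\omega-d\omega^2/2\le(n-d)^2/(2d)=O(k)$. Hence
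$$Z_n\le C^k\delta^{-(n-d)}\sum_{t\ge1}e^{-d\delta^2(t-1)^2/2}\le C^k\delta^{-(n-d+1)}.$$
So the long vectors contribute at most
$$C^k(Qs)^{-d}\delta^{-(k-2d+2)}=k^{d\,[\gamma(\rho-2)-\beta+o(1)]},$$
which tends to $0$ by (2). ∎

### F.3 Almost All of the Count Comes from Good Pairs

**Lemma F.3.** $\mathbb E_{W,z,u}[\Psi\,\mathbf 1_{\mathrm{good}}]\ge1-o(1)$.

*Proof.* With probability $1-o(1)$ we have $Q/2\le\|z\|\le2Q$ and $\|u\|\le2s$, and the component of $u$ orthogonal to $z$ has norm at least $s/2$. Fix such $z,u$. The estimates below are uniform in them.

Each $v_i$ is Gaussian with standard deviation at least $Q/4$. The Fourier series gives $\mathbb E_W\psi(v_i)=1+O(e^{-Q^2})$, and so $\mathbb E_W\Psi=1+o(1)$. Reweight the law of $W$ by $\Psi/\mathbb E_W\Psi$. The rows stay independent. It suffices to show that, under this law, each of the three conditions holds with probability $1-o(1)$. We use that a periodised Gaussian density with standard deviation $\sigma$ is at most $1+1/\sigma$.

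1. Before reweighting, $y_i-x_i=w_i^\top((r_i-1)z+r_iu)$ is a centered Gaussian with standard deviation at most $6s$. Since $\psi\le1+1/\delta$, condition 1 fails with probability at most $O(k/\delta)\,e^{-\Omega(\log^2k)}=o(1)$.

2. At distance more than $\Delta$ from $\mathbb Z$, we have $\psi=O(\delta^{-1}e^{-(\log k)^2/2})$. So condition 2 fails with probability at most $O(k/\delta)\,e^{-(\log k)^2/2}=o(1)$.

3. Before reweighting, $x_i$ has density at most $1/Q$. Given $x_i$, the variable $v_i$ is Gaussian with standard deviation at least $s$, so $\mathbb E[\psi(v_i)\mid x_i]\le1+1/s$. After reweighting, the $x_i$ are therefore independent with densities $O(1/(sQ))$. They are almost surely distinct, and the expected number of crowded labels is
$$O\big(k^2\Delta/(sQ)\big)=k^{2-\beta-\gamma+o(1)}.$$
By (2) this is $o(k/\log k)$, so Markov's inequality gives condition 3. ∎

Finally, let $F_{\mathrm{good}}(W)=\mathbb E_{z,u}[\Psi\,\mathbf 1_{\mathrm{good}}]$, so that $0\le F_{\mathrm{good}}\le F$. Lemmas F.2 and F.3 give $\mathbb E_W(F-F_{\mathrm{good}})\to0$, and hence $\mathbb E_W|F_{\mathrm{good}}-1|\to0$. With probability tending to $1$ we therefore have $F_{\mathrm{good}}(W)>0$, so a good pair exists. By App. F.1, $W$ and $DW$ then share a ranking with probability tending to $1$. This proves Theorem 4.1(b). ∎
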